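# False Discovery Rate Control With Groups Under Unknown Gaussian Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite-sample guarantees for procedures that estimate group weights have relied on independence, or on other information about the dependence. We show that no such information is needed when the test statistics are jointly normal with unit variances and the null means are zero. From a single vector of statistics we construct a data-driven grouped procedure whose false discovery rate (FDR) is at most $\alpha$ for every number of hypotheses, mean vector and correlation matrix. Suppose that the number of groups $K$ is fixed, that a nonvanishing fraction of the means are nonzero, that these are positive and bounded, and that the average absolute correlation tends to zero. The procedure is then asymptotically as powerful as the best oracle choice of group thresholds. The proof rests on a dimension-free theorem: bounds on finitely many empirical Hermite moments certify that the null statistics are weakly dependent. Normality cannot be replaced by positive regression dependence, under which any procedure matching the oracle Group Benjamini–Hochberg procedure has limiting worst-case FDR at least $K\alpha/\{1+(K-1)\alpha\}$. Our constants are very large, so the construction shows what is attainable and is not a method for realistic numbers of tests.

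**Keywords:** Adaptive procedure; Benjamini–Hochberg procedure; Group structure; Hermite polynomials; Weak dependence

## 1. INTRODUCTION

The procedure of Benjamini and Hochberg (1995), or BH, owes much of its popularity to the fact that it controls the false discovery rate (FDR) without a model for the dependence among the tests. Positive regression dependence on a subset (PRDS) is enough (Benjamini and Yekutieli 2001). Procedures that gain power by learning from the data have largely had to give up this robustness.

Grouped hypotheses show the difficulty clearly. Hu, Zhao, and Zhou (2010) introduced the Group Benjamini–Hochberg (GBH) procedure, which weights each group by its odds of containing a signal. Their oracle version is told the null proportions, and it controls the FDR in finite samples under PRDS. Their adaptive version estimates the proportions, and it controls the FDR asymptotically under weak dependence. They observed that their own correlated normal model is not weakly dependent. An analyst with one vector of test statistics therefore seems to need either an oracle or an assumption that cannot be checked.

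Later work has narrowed this gap. Finite-sample control with learned weights or thresholds is available under independence (Lei and Fithian 2018; Nandi and Sarkar 2018). Ignatiadis and Huber (2021) allow dependence within known independent folds, at a logarithmic cost in level. For normal statistics, Li and Barber (2019) bound the excess FDR in terms of the condition number of the correlation matrix, and Zhang and Chen (2019) give a bound, larger than $2\alpha$, under moderate equicorrelation. Other methods use a known dependence model (Fithian and Lei 2022) or subject-level data (Hemerik, Solari, and Goeman 2019; Oh 2026). Goeman (2026) improves BH under PRDS but does not learn weights. For unrestricted normal correlation, even BH can exceed its level (Dobriban 2026; Lei 2026).

In this paper we show that, for normal statistics with unit variances, weak dependence of the nulls can be checked from the one vector that is being tested. This is unexpected, because correlation and signal can distort a histogram of $z$-values in the same way (Efron 2010; Sun and Stephens 2018). Correlation among statistics with different means can indeed be invisible. We prove that appreciable correlation among statistics with a common mean cannot imitate independent noise added to bounded means. The true nulls have a common mean.

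This leads to the certified GBH (CGBH) procedure, which controls the FDR in finite samples for every correlation matrix. Take the asymptotic setting of Hu, Zhao, and Zhou (2010), with bounded positive signals and vanishing average correlation. There CGBH attains the power of the best oracle thresholds, and hence at least that of the oracle GBH procedure. To our knowledge, no procedure based on a single vector was known to have both properties, even with one group. We also prove that, with two or more groups, no procedure can combine this power with validity under PRDS.

Section 2 contains the certification theorem, the procedure and its finite-sample guarantee. Section 3 establishes its asymptotic power, and Section 4 gives the lower bound under PRDS. Section 5 summarizes the results and their limits. Proofs are collected in the Appendix.

## 2. THE CGBH PROCEDURE

### 2.1 Preliminaries

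We observe one vector
$$X\sim \mathrm N(\theta,\Sigma),\qquad \theta\in\mathbb R^N,\quad \Sigma=(\rho_{il}),\quad \rho_{ii}=1. \tag{2.1}$$
Both $\theta$ and $\Sigma$ are unknown, and $\Sigma$ may be singular. The hypotheses are $H_i:\theta_i=0$, with $p$-values $P_i=1-\Phi(X_i)$, and the level is $\alpha\in(0,1)$.

The indices are divided in advance into groups $I_1,\dots,I_K$ of sizes $n_g$. The true nulls in group $g$ form the set $I_{g,0}$, of size $n_{g,0}$. Put $n_{g,1}=n_g-n_{g,0}$, $n_0=\sum_g n_{g,0}$ and $n_1=N-n_0$.

If a procedure makes $R$ rejections, $V$ of them false, then $\mathrm{FDP}=V/(R\vee1)$ and $\mathrm{FDR}=E[\mathrm{FDP}]$. For $t\in[0,1]^K$ let
$$\mathcal R(t)=\bigcup_g\{i\in I_g:P_i\le t_g\},$$
and let $R(t)$ and $V(t)$ be its size and its number of true nulls. A *threshold rule* rejects $\mathcal R(t)$ for a possibly random $t$. BH is the threshold rule with $t_g=\alpha R/N$. The oracle GBH procedure is the threshold rule with
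$$t_g=\min\left\{1,\ \frac{\alpha R\,n_{g,1}}{n_1n_{g,0}}\right\}. \tag{2.2}$$
In both cases $R$ is the largest number for which the thresholds yield at least $R$ rejections.

We measure dependence by
$$\bar\rho=\frac1{N^2}\sum_{i,l}|\rho_{il}|,\qquad r(\theta,\Sigma)=\Bigg(\frac1{N^2}\sum_{i,l:\ \theta_i=\theta_l}\rho_{il}^2\Bigg)^{1/2}.$$
The condition $\bar\rho\to0$ is the usual form of weak dependence for normal variables (Azriel and Schwartzman 2015). The sum defining $r$ includes every pair of true nulls.

We use the inequality of Gebelein (1941): for square-integrable $f(X_i)$ and $g(X_l)$,
$$|\mathrm{Cov}\{f(X_i),g(X_l)\}|\le|\rho_{il}|\,\{\mathrm{Var}f(X_i)\,\mathrm{Var}\,g(X_l)\}^{1/2}. \tag{2.3}$$

### 2.2 Certifying Weak Dependence

Define the Hermite polynomials by $e^{sx-s^2/2}=\sum_j \mathrm{He}_j(x)s^j/j!$, and put
$$M_j(x)=\frac1N\sum_{i=1}^N\mathrm{He}_j(x_i),\qquad \mathcal A(B,J)=\{x\in\mathbb R^N:|M_j(x)|\le B^j\text{ for }1\le j\le J\}.$$
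The statistic $M_j(X)$ is the standard unbiased estimator of $N^{-1}\sum_i\theta_i^j$; see, for example, Wu and Yang (2020). For bounded means its variance is $O(\bar\rho)$ by (2.3). Hence, for fixed $B_0$, $B$ and $J$,
$$\max_i|\theta_i|\le B_0<B\ \text{ and }\ \bar\rho\to0\quad\Longrightarrow\quad\Pr\{X\in\mathcal A(B,J)\}\to1. \tag{2.4}$$

Our first theorem is a converse that places no condition on $N$, $\theta$ or $\Sigma$. For $B\ge1$ and $\delta,\eta\in(0,1]$, let
$$J(B,\delta,\eta)=\Big\lceil(20B/\delta)^{4\cdot10^6/\eta^2}\Big\rceil .$$

**Theorem 1.** *In model (2.1), let $J\ge J(B,\delta,\eta)$. If $\Pr\{X\in\mathcal A(B,J)\}\ge\delta$, then $r(\theta,\Sigma)\le\eta$.*

The proof uses the fact that $M_j$ is a polynomial of degree $j$ in the noise. A bound on an event of probability $\delta$ then extends to almost the whole sample space. This forces the empirical characteristic function of $X$ to decay, in mean square, nearly as fast as that of $\mathrm N(0,1)$. Correlated statistics with equal means are incompatible with such decay.

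**Corollary 1.** *Suppose a procedure has $\mathrm{FDR}\le\alpha$ in model (2.1) whenever $r(\theta,\Sigma)\le\eta$. Apply it when $X\in\mathcal A(B,J(B,\alpha,\eta))$, and reject nothing otherwise. The resulting procedure has $\mathrm{FDR}\le\alpha$ for all $\theta$ and $\Sigma$.*

Indeed, either $r\le\eta$, or the probability of making any rejection is below $\alpha$.

**Remark 1.** Theorem 1 cannot be extended to all pairs. Let the $\theta_i$ be independent draws from $\mathrm N(0,\rho)$, and let $X_i=\theta_i+\sqrt{1-\rho}\,Z_i+\sqrt\rho\,Z_0$ with independent standard normal $Z$'s. Every pair has correlation $\rho$, yet $M_j(X)\to(\sqrt\rho Z_0)^j$. For large $B$ and any fixed $J$, the check passes with high probability.

A discrete version of this example shows that no certificate for $r$ can converge faster than logarithmically.

**Proposition 1.** *Let $\mathcal A_N\subset\mathbb R^N$ be Borel sets with $\Pr(X\in\mathcal A_N)\to1$ whenever $\Sigma=I$ and all means equal a fixed number in $[0,1]$. Then there is a sequence of models (2.1) with $\liminf\Pr(X\in\mathcal A_N)>0.4$ and $r(\theta,\Sigma)^2\ge1/(4\lceil\log_2N\rceil)$.*

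### 2.3 The Procedure and Its FDR

A small value of $r$ keeps the null $p$-values close to uniform in all groups at once. Let
$$\Delta=\frac1N\sum_{g=1}^K\ \sup_{0\le s\le1}\big|\#\{i\in I_{g,0}:P_i\le s\}-n_{g,0}s\big|.$$

**Lemma 1.** *In model (2.1), $E[\Delta^3]\le K\,r(\theta,\Sigma)$.*

We do not know how much accuracy the data can certify, so we try a sequence of accuracies. Fix any $\alpha_0\in(0,\alpha)$, and for $m\ge0$ put
$$\delta_m=2^{-m}(\alpha-\alpha_0)/3,\qquad \alpha_m=\alpha-3\delta_m,\qquad \mathcal A_m=\mathcal A\big(\delta_m^{-1},\,J(\delta_m^{-1},\delta_m,\delta_m^7/K)\big).$$

**Definition 1 (The CGBH procedure).**

1. Apply BH at level $\alpha_0$, and let $R_{\rm BH}$ be its number of rejections.
2. Call $m\in\{1,\dots,N\}$ *active* if $X\in\mathcal A_m$ and $R_{\rm BH}\ge\delta_mN$.
3. For each active $m$ and each group, compute
$$\hat n^{(m)}_{g,0}=\delta_m^{-1}\,\#\{i\in I_g:P_i>1-\delta_m\}+\delta_mN.$$
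4. Call $t\in[0,1]^K$ *certified* if, for some active $m$,
$$\sum_g\hat n^{(m)}_{g,0}\,t_g+\delta_m^2N\le\alpha_mR(t). \tag{2.5}$$
5. Reject a largest set $\mathcal R(t)$ with $t$ certified, breaking ties by a fixed ordering of subsets. If no $t$ is certified, reject nothing.

The variant CGBH$^+$ rejects this set if it is larger than the BH set of Step 1, and rejects the BH set otherwise.

Step 3 uses the tail estimator of Storey, Taylor, and Siegmund (2004) with an added margin. Step 4 is a confidence envelope in the sense of Genovese and Wasserman (2004). Choosing weights to maximize the number of rejections, as in Step 5, was studied under weak dependence by Durand (2019). The new element is the check in Step 2.

**Theorem 2.** *In model (2.1), for every $N$, $K$, $\theta$ and $\Sigma$, the following hold.*

*(a) The CGBH procedure has $\mathrm{FDR}\le\alpha$.*

*(b) The CGBH$^+$ procedure has*
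$$\mathrm{FDR}\le\alpha+\big(\mathrm{FDR}_{\rm BH}-\alpha_0n_0/N\big),$$
*where $\mathrm{FDR}_{\rm BH}$ is the FDR of BH at level $\alpha_0$. In particular, its FDR is at most $\alpha$ if all $\rho_{il}\ge0$.*

Thus, under nonnegative correlations of any strength, CGBH$^+$ is valid and never makes fewer rejections than BH at level $\alpha_0$. That level may be as close to $\alpha$ as we like.

**Remark 2.** The proof of part (a) uses only that $P_i$ is a function of $X_i$ that is uniform under $H_i$. Part (a) therefore also holds for two-sided $p$-values.

## 3. CGBH ASYMPTOTICS

We now let $N\to\infty$ with $K$, $\alpha$ and $\alpha_0$ fixed. We assume that
$$\frac{n_g}N\to\pi_g>0,\qquad\frac{n_{g,0}}{n_g}\to\pi_{g,0}=1-\pi_{g,1},\qquad \pi_0=\sum_g\pi_g\pi_{g,0}\in(\alpha,1), \tag{3.1}$$
and that, for some constant $B_0$ unknown to the procedure,
$$0\le\theta_i\le B_0\ \text{ for all } i,\qquad\bar\rho\to0. \tag{3.2}$$
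We also assume, for every group with $\pi_{g,1}>0$, that
$$\text{the empirical law of its nonzero means converges weakly to a law }\nu_g\text{ on }(0,B_0]. \tag{3.3}$$

The limiting distribution of the nonnull $p$-values in such a group is
$$F_g(s)=\int\big[1-\Phi\{\Phi^{-1}(1-s)-\vartheta\}\big]\,d\nu_g(\vartheta).$$
The limits of $V(t)/N$ and $R(t)/N$ are
$$U(t)=\sum_g\pi_g\pi_{g,0}t_g,\qquad D(t)=U(t)+\sum_g\pi_g\pi_{g,1}F_g(t_g).$$
The largest fraction of rejections that group thresholds can achieve at level $\alpha$ is
$$x^*=\max\{D(t):t\in[0,1]^K,\ U(t)\le\alpha D(t)\}.$$

**Theorem 3.** *Assume (2.1) and (3.1)–(3.3). Then $x^*>0$, and the following hold.*

*(a) Every threshold rule with $V\le\alpha R+o_P(N)$, even one that knows $\theta$ and $\Sigma$, satisfies*
$$R/N\le x^*+o_P(1),\qquad (R-V)/N\le(1-\alpha)x^*+o_P(1).$$
*This applies in particular to the oracle GBH procedure.*

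*(b) Both CGBH and CGBH$^+$ attain these bounds:*
$$R/N\xrightarrow{P}x^*,\qquad (R-V)/N\xrightarrow{P}(1-\alpha)x^*.$$

Under these conditions, protection against every correlation matrix costs nothing in the limit, in either total or true discoveries. Each $F_g$ is concave, so the local false discovery rate oracle of Cai and Sun (2009) is also a threshold rule. The comparison of GBH with BH in Hu, Zhao, and Zhou (2010) requires a common alternative distribution and a convexity condition. Neither is needed here.

For $K=1$, Theorems 2 and 3 give a procedure that is valid under arbitrary normal correlation and, under (3.1)–(3.3), is asymptotically as powerful as BH at level $\alpha/\pi_0$.

## 4. COMPARISON OF NORMAL AND PRDS DEPENDENCE

The oracle GBH procedure is valid for all PRDS distributions, so one may ask whether Theorem 2 has an analogue for that class. Recall that $P=(P_1,\dots,P_N)$ is PRDS if $\Pr(P\in C\mid P_i=p)$ is nondecreasing in $p$ for every true null $i$ and every increasing Borel set $C$.

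**Theorem 4.** *Let $K$ be fixed and $n_g/N\to\pi_g>0$. Consider any sequence of possibly randomized procedures based on the $p$-values and the groups. Let $R_{\rm GBH}$ be the number of rejections of the oracle GBH procedure at level $\alpha$. Suppose that $R\ge R_{\rm GBH}-o_P(N)$ in every sequence of models satisfying (3.1) with $\Sigma=I$, all $\theta_i\in\{0,1\}$, and signals in one group only. Then*
$$\liminf_{N\to\infty}\ \sup\ \mathrm{FDR}\ \ge\ \frac{K\alpha}{1+(K-1)\alpha},$$
*where the supremum is over all null sets and all PRDS distributions with uniform null $p$-values.*

Matching the oracle thus multiplies the worst-case odds $\mathrm{FDR}/(1-\mathrm{FDR})$ by at least $K$. With six groups and $\alpha=0.1$, the values in the cluster analysis of Hu, Zhao, and Zhou (2010), the bound is $0.4$. For $K\ge2$, their oracle can be removed in the normal model, but it cannot be removed under PRDS alone.

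## 5. SUMMARY

For jointly normal statistics with unit variances, a single observation can certify weak dependence among the true nulls. As a result, group thresholds can be learned with finite-sample FDR control under every correlation matrix, and with oracle power in the limit under (3.1)–(3.3). With two or more groups, such power is incompatible with FDR control under all PRDS distributions.

Validity requires exact normality, known variances, point nulls and groups fixed in advance. The power theorem does not cover unbounded means, a vanishing fraction of signals, or strong dependence. Finally, the number of moments in Theorem 1 is enormous. At realistic $N$ one should expect no check to pass, so that CGBH rejects nothing and CGBH$^+$ reduces to BH. Proposition 1 shows that some slowness is inherent in certifying $r$, but we have not determined the best rate.

## APPENDIX: PROOFS

We begin with a classical estimate of Remez type, proved here to fix the constants. Carbery and Wright (2001) give multivariate inequalities of this kind.

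**Lemma A.1.** *Let $\nu$ be the standard normal law on $\mathbb R$ or the uniform law on the unit circle. Suppose $p(z)=\sum_{l\le d}a_lz^l$ satisfies $|p|\le M$ on a set of $\nu$-measure at least $\kappa>0$. Then $|a_d|\le(e/\kappa)^dM$. In the case of the circle, also $\sum_l|a_l|\le(3e/\kappa)^dM$.*

*Proof.* Both laws give mass at most $s$ to any disc of radius $s$. Let $\zeta$ have law $\nu$ conditioned on the given set. For $b\in\mathbb C$ we have $\Pr(|\zeta-b|\le s)\le s/\kappa$, so $E\log|\zeta-b|\ge\log(\kappa/e)$. For $p\ne0$, write $p(z)=c\prod_j(z-b_j)$. Then
$$\log M\ge\log|c|+\sum_jE\log|\zeta-b_j|,$$
which gives the first claim.

On the circle, $E\log|\zeta-b|\ge\log\{\kappa(1+|b|)/(3e)\}$. For $|b|\le2$ this follows from the bound above, and for $|b|>2$ from $|\zeta-b|\ge(1+|b|)/3$. The second claim follows because $\sum_l|a_l|\le|c|\prod_j(1+|b_j|)$. ∎

### Proof of Theorem 1

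For $a\in\mathbb C^N$ write $\langle a\rangle=N^{-1}\sum_ia_i$. Functions and products of vectors are taken coordinatewise, and $\mathrm i=\sqrt{-1}$. With $\xi\sim\mathrm N(0,1)$, we use the standard facts
$$\mathrm{He}_j(x+y)=\sum_k\binom jk y^k\mathrm{He}_{j-k}(x),\quad \mathrm{He}_j(x)=E(x+\mathrm i\xi)^j,\quad x^j=E\,\mathrm{He}_j(x+\xi),\quad E|\xi|^j\le j^{j/2}. \tag{A.1}$$
Set
$$\varepsilon=\eta/16,\qquad\Lambda=(20B/\delta)^3,\qquad T=\Lambda^{2000/\varepsilon^2},\qquad L=T/\varepsilon^2.$$
Then $J\ge\Lambda^{5000/\varepsilon^2}\ge1804L^2$ and $\varepsilon T\ge\Lambda^2$.

Write $X=\theta+\Sigma^{1/2}W$ with $W\sim\mathrm N(0,I)$. We call $h=\Sigma^{1/2}u$ a *direction* if $u$ is a unit vector. Since $\rho_{ii}=1$, every direction satisfies $|h_i|\le1$.

**Step 1: Mixed moments.** We construct a Borel set $C$ with $\Pr(W\in C)\ge\delta/4$ and the following property. For every $w\in C$, with $x=\theta+\Sigma^{1/2}w$, and every direction $h$,
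$$|\langle h^k\,\mathrm{He}_n(x)\rangle|\le\Lambda^{n+k}\qquad\text{whenever }n+k\le J. \tag{A.2}$$

We restrict the polynomials to a random circle, a device used by Kane (2011). For $w,w'\in\mathbb R^N$ put
$$x_\omega=\theta+\Sigma^{1/2}(w\cos\omega+w'\sin\omega).$$
Let $\mathcal E$ be the set of pairs $(w,w')$ for which $x_\omega\in\mathcal A(B,J)$ for at least a fraction $\delta/2$ of the angles $\omega$. If $W'$ is an independent copy of $W$, then at $(W,W')$ each $x_\omega$ has the law of $X$. The expected fraction is therefore at least $\delta$, and so $\Pr\{(W,W')\in\mathcal E\}\ge\delta/2$. It follows that
$$C=\big\{w:\Pr\{(w,W')\in\mathcal E\}\ge\delta/4\big\}$$
has probability at least $\delta/4$.

Let $k\le j\le J$. The function $\omega\mapsto M_j(x_\omega)$ is a trigonometric polynomial $\sum_{|l|\le j}a_le^{\mathrm il\omega}$. For $(w,w')\in\mathcal E$, Lemma A.1 gives $\sum_l|a_l|\le(6e/\delta)^{2j}B^j$. Let $Q(w,w')$ be the coefficient of $\omega^k$ in its Taylor expansion at zero. On $\mathcal E$,
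$$|Q(w,w')|\le\frac{j^k}{k!}(6e/\delta)^{2j}B^j\le e^k\binom jk(6e/\delta)^{2j}B^j. \tag{A.3}$$
By (A.1),
$$M_j(x_\omega)=\sum_{l=0}^j\binom jl(\sin\omega)^l\,\big\langle(\Sigma^{1/2}w')^l\,\mathrm{He}_{j-l}(\theta+\Sigma^{1/2}w\cos\omega)\big\rangle .$$
Only terms with $l\le k$ contribute to $Q$. Thus $Q(w,\cdot)$ is a polynomial of degree at most $k$, and its homogeneous part of degree $k$ is $\binom jk\langle(\Sigma^{1/2}w')^k\mathrm{He}_{j-k}(x)\rangle$.

Fix $w\in C$ and a direction $h=\Sigma^{1/2}u$. By Fubini's theorem there is $y\perp u$ such that $\{s:(w,y+su)\in\mathcal E\}$ has standard normal measure at least $\delta/4$. The coefficient of $s^k$ in $Q(w,y+su)$ is $\binom jk\langle h^k\mathrm{He}_{j-k}(x)\rangle$. Lemma A.1 and (A.3) give
$$|\langle h^k\mathrm{He}_{j-k}(x)\rangle|\le(4e^2/\delta)^k(6e/\delta)^{2j}B^j\le(144e^4B/\delta^3)^j\le\Lambda^j,$$
which is (A.2).

**Step 2: The empirical characteristic function near $C$.** Let $x$ and $h$ be as in (A.2). We show that, for $T\le\tau\le L$ and real $|s|\le3\tau$,
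$$e^{\tau^2/2}\big|\langle e^{\mathrm i\tau(x+sh)}\rangle\big|\le6e^{5\varepsilon\tau^2/2}. \tag{A.4}$$
By (A.1) and the case $k=0$ of (A.2), every even $j\le J$ satisfies
$$\langle x^j\rangle\le E(\Lambda+|\xi|)^j\le(\Lambda+\sqrt j)^j. \tag{A.5}$$
Choose an even integer $d\in[900\tau^2,902\tau^2]$, so that $2d\le J$. Define
$$p(y)=\sum_{n<d}\frac{(\mathrm i\tau)^n}{n!}\mathrm{He}_n(y),\qquad q(y)=\sum_{k<d}\frac{(\mathrm i\tau sy)^k}{k!}.$$
For real $|y|\le1$ we have $|q(y)-e^{\mathrm i\tau sy}|\le(3\tau^2)^d/d!\le e^{-d}$, and hence $|q(y)|\le2$.

Next, $e^{\mathrm i\tau y+\tau^2/2}=Ee^{\mathrm i\tau(y+\mathrm i\xi)}$. Taylor's formula and (A.1) give
$$\big\langle|e^{\mathrm i\tau x+\tau^2/2}-p(x)|\big\rangle\le\frac{(2\tau)^d}{d!}\Big\{\langle x^d\rangle Ee^{\tau|\xi|}+E\big(\xi^de^{\tau|\xi|}\big)\Big\}.$$
By (A.5) and the Cauchy–Schwarz inequality, the expression in braces is at most $4(2\sqrt d)^de^{\tau^2}$. The right side is thus at most
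$$4(4e\tau/\sqrt d)^de^{\tau^2}\le4e^{\tau^2-d}\le1.$$
Combining the two approximations, we obtain
$$e^{\tau^2/2}\big|\langle e^{\mathrm i\tau(x+sh)}\rangle\big|\le|\langle p(x)q(h)\rangle|+3. \tag{A.6}$$

Split the sum defining $p$ at an even integer $b\in[\varepsilon^2\tau^2,\varepsilon^2\tau^2+2]$. For $n<b$, (A.1), (A.5) and Minkowski's inequality give
$$\langle|\mathrm{He}_n(x)|\rangle\le(\Lambda+2\sqrt b)^n\le(5\varepsilon\tau/2)^n.$$
Since $|q(h_i)|\le2$, these terms contribute at most $2e^{5\varepsilon\tau^2/2}$ to $|\langle p(x)q(h)\rangle|$.

For $n\ge b$ we expand $q$ and use (A.2). These terms contribute at most
$$\Lambda^{2d}\sum_{k\ge0}\frac{(3\tau^2)^k}{k!}\sum_{n\ge b}\frac{\tau^n}{n!}\le\Lambda^{2d}e^{4\tau^2}\tau^{-b}\le\exp\{\tau^2(1804\log\Lambda+4-\varepsilon^2\log\tau)\}\le1,$$
because $\varepsilon^2\log\tau\ge2000\log\Lambda$. Together with (A.6), this proves (A.4).

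**Step 3: A mean square bound.** We use the Gaussian concentration inequality
$$E\exp\{\mathrm{dist}(W,C)^2/4\}\le1/\Pr(W\in C)$$
(Maurey 1991). It shows that $\mathrm{dist}(W,C)<3\tau$ except on an event of probability at most $(4/\delta)e^{-9\tau^2/4}$. Outside that event, $X$ has the form $x+sh$ of Step 2. On that event we use $|\langle e^{\mathrm i\tau X}\rangle|\le1$. For $T\le\tau\le L$ we obtain
$$e^{\tau^2}E\big|\langle e^{\mathrm i\tau X}\rangle\big|^2\le36e^{5\varepsilon\tau^2}+(4/\delta)e^{-5\tau^2/4}\le e^{6\varepsilon\tau^2}. \tag{A.7}$$

**Step 4: Extracting the correlations.** Consider the entire function
$$f_\tau(z)=\frac1{N^2}\sum_{i,l}e^{\mathrm i\tau(\theta_i-\theta_l)}e^{z\rho_{il}}=\sum_{k\ge0}c_k(\tau)\frac{z^k}{k!},\qquad c_k(\tau)=\frac1{N^2}\sum_{i,l}e^{\mathrm i\tau(\theta_i-\theta_l)}\rho_{il}^k.$$
The matrix $(\rho_{il}^k)$ is positive semidefinite by the Schur product theorem, so $0\le c_k(\tau)\le1$.

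Let $T\le\tau\le L$. The left side of (A.7) equals $f_\tau(\tau^2)$. Since the coefficients are nonnegative, $|f_\tau(z)|\le e^{6\varepsilon\tau^2}$ for all $|z|\le\tau^2$. On the imaginary axis, $|f_\tau|\le1$.

On the half-disc $\{|z|<\tau^2,\ \mathrm{Re}\,z>0\}$, the function
$$\frac2\pi\arg\frac{\tau^2+\mathrm iz}{\tau^2-\mathrm iz}$$
is bounded and harmonic. Its boundary values are $0$ on the diameter and $1$ on the arc. The maximum principle for the subharmonic function $\log|f_\tau|$ therefore gives, for real $0<z<\tau^2$,
$$\log|f_\tau(z)|\le6\varepsilon\tau^2\cdot\frac4\pi\arctan\frac z{\tau^2}\le8\varepsilon z.$$
Take $z=1/(4\varepsilon)$ and use $c_2(\tau)z^2/2\le f_\tau(z)$. As $c_2$ is even in $\tau$, we obtain
$$c_2(\tau)\le32e^2\varepsilon^2\le237\varepsilon^2\qquad\text{for }T\le|\tau|\le L. \tag{A.8}$$

**Step 5: Isolating equal means.** We average over frequencies, as in Wiener's theorem on the atoms of a measure. The density $L^{-1}(1-|\tau|/L)_+$ has a nonnegative characteristic function, which equals one at zero. Hence, by (A.8),
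$$r(\theta,\Sigma)^2\le\int_{-L}^L\frac1L\Big(1-\frac{|\tau|}L\Big)c_2(\tau)\,d\tau\le\frac{2T}L+237\varepsilon^2=239\varepsilon^2\le\eta^2.\qquad∎$$

### Proof of Proposition 1

We use the quadrature approximation of Wu and Verdú (2010). Let $n=\lceil\log_2N\rceil$, and let $G$ follow the $n$-point Gauss quadrature law for $\mathrm N(0,1)$. Its first $2n-1$ moments are those of $\mathrm N(0,1)$, and none of its even moments exceeds the normal one. Thus $E\,\mathrm{He}_k(G)=0$ for $1\le k<2n$, and $Ee^{G^2/4}\le\sqrt2$.

Let $Y=(G+\xi)/\sqrt2$, with $\xi\sim\mathrm N(0,1)$ independent of $G$. Then $E\,\mathrm{He}_k(Y)=2^{-k/2}E\,\mathrm{He}_k(G)$. We apply Parseval's identity and Cramér's inequality $|\mathrm{He}_k(x)|\le1.09\sqrt{k!}\,e^{x^2/4}$. They show that the $\chi^2$-divergence of the law of $Y$ from $\mathrm N(0,1)$ is
$$\sum_{k\ge2n}2^{-k}\{E\,\mathrm{He}_k(G)\}^2/k!\le5/N^2.$$
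So the joint law of $N$ independent copies $Y_i$ is within total variation distance $o(1)$ of $\mathrm N(0,I)$.

Put $X_i=Y_i+Z_0/\sqrt2$, where $Z_0$ is an independent standard normal variable. Conditioning on $Z_0$ gives
$$\liminf\Pr(X\in\mathcal A_N)\ge\Pr(0\le Z_0\le\sqrt2)>0.4.$$
Given $G_1,\dots,G_N$, the vector $X$ follows (2.1) with $\theta_i=G_i/\sqrt2$ and all off-diagonal correlations equal to $1/2$. Choose a realization for which the conditional probability of $\mathcal A_N$ is at least its average. The means take at most $n$ values, so at least $N^2/n$ pairs have equal means. Hence $r^2\ge1/(4n)$. ∎

### Proof of Lemma 1

Consider the groups with $v_g=n_{g,0}/N>0$. Put
$$e_g(s)=N^{-1}\#\{i\in I_{g,0}:P_i\le s\}-v_gs,\qquad \Delta_g=\sup_s|e_g(s)|.$$
The function $e_g(s)+v_gs$ is nondecreasing, and $e_g(0)=e_g(1)=0$. If $e_g(s_0)=a>0$, then $e_g(s)\ge a-v_g(s-s_0)$ for $s\ge s_0$, and so $s_0+a/v_g\le1$. A negative value is treated in the same way, to the left of $s_0$. It follows that $\int_0^1e_g^2\ge\Delta_g^3/(3v_g)$.

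By Hölder's inequality,
$$\Delta^3\le K\Big(\sum_gv_g\Big)\sum_g\frac{\Delta_g^3}{v_g}\le3K\sum_g\int_0^1e_g(s)^2\,ds.$$
By (2.3) and the Cauchy–Schwarz inequality,
$$\sum_gE[e_g(s)^2]\le\frac1{4N^2}\sum_{i,l:\ \theta_i=\theta_l=0}|\rho_{il}|\le\frac{r(\theta,\Sigma)}4.$$
Taking expectations completes the proof. ∎

### Proof of Theorem 2

Let $m^*$ be the largest $m\in\{1,\dots,N\}$ with $\Pr(X\in\mathcal A_m)\ge\delta_m$, and set $m^*=0$ if there is none. This number is not random. Write $\delta_*=\delta_{m^*}$.

The probability that $X\in\mathcal A_m$ for some $m$ with $m^*<m\le N$ is at most $\sum_{m>m^*}\delta_m=\delta_*$. If $m^*\ge1$, Theorem 1 gives $r(\theta,\Sigma)\le\delta_*^7/K$. Lemma 1 and Markov's inequality then give $\Pr(\Delta>\delta_*^2)\le\delta_*$.

Hence there is an event $\mathcal G$ with $\Pr(\mathcal G^c)\le2\delta_*$ on which every active $m$ satisfies $m\le m^*$ and $\Delta\le\delta_*^2\le\delta_m^2$. On $\mathcal G$, each active $m$ has
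$$\#\{i\in I_g:P_i>1-\delta_m\}\ge n_{g,0}\delta_m-\delta_m^2N,$$
so that $\hat n_{g,0}^{(m)}\ge n_{g,0}$. Thus on $\mathcal G$, by (2.5), every certified $t$ satisfies
$$V(t)\le\sum_gn_{g,0}t_g+N\Delta\le(\alpha-3\delta_*)R(t). \tag{A.9}$$
The FDR of CGBH is therefore at most $(\alpha-3\delta_*)+2\delta_*\le\alpha$. This proves (a).

For (b), suppose that $\mathcal G$ occurs and that CGBH$^+$ departs from BH. Then some $m$ is active, so $R_{\rm BH}\ge\delta_*N$ and $\Delta\le\delta_*^2$. BH uses the threshold $\alpha_0R_{\rm BH}/N$, and hence
$$\mathrm{FDP}_{\rm BH}\ge\frac{\alpha_0n_0}N-\frac{N\Delta}{R_{\rm BH}}\ge\frac{\alpha_0n_0}N-\delta_*.$$
With (A.9), this gives
$$\mathrm{FDP}_{{\rm CGBH}^+}-\mathrm{FDP}_{\rm BH}\le\alpha-2\delta_*-\alpha_0n_0/N.$$
The right side is nonnegative, so the inequality holds on all of $\mathcal G$. On $\mathcal G^c$ the left side is at most one. Taking expectations proves the bound in (b).

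If all $\rho_{il}\ge0$, the one-sided $p$-values are PRDS and $\mathrm{FDR}_{\rm BH}\le\alpha_0n_0/N$ (Benjamini and Yekutieli 2001). ∎

### Proof of Theorem 3

The density of $F_g$ at $s$ is $\int\exp\{\vartheta\Phi^{-1}(1-s)-\vartheta^2/2\}\,d\nu_g(\vartheta)$, which decreases strictly from $\infty$ to $0$. So $F_g$ is strictly concave, and as $s\downarrow0$,
$$F_g(s)/s\to\infty,\qquad\{1-F_g(1-s)\}/s\to0. \tag{A.10}$$
Since $\pi_0<1$, there is $s_0>0$ with $s_0<\alpha_0D(s_0,\dots,s_0)$. In particular $x^*>0$.

By (2.3) and (3.1)–(3.3), the null and nonnull counts in each group, divided by $N$, converge in probability at each fixed threshold. The counts are monotone and their limits are continuous, so
$$\sup_t|V(t)/N-U(t)|+\sup_t|R(t)/N-D(t)|\xrightarrow{P}0. \tag{A.11}$$
It follows that $R_{\rm BH}\ge R(s_0,\dots,s_0)\ge s_0N$ with probability tending to one.

*(a)* Let $\mathcal T=\{t:U(t)\le\alpha D(t)\}$, a compact set on which $D\le x^*$. The point $(1,\dots,1)$ is not in $\mathcal T$, because $\pi_0>\alpha$. Any $t\in\mathcal T$ can therefore be increased until $U=\alpha D$. Since $D-U$ is nondecreasing, we conclude that $D-U\le(1-\alpha)x^*$ on $\mathcal T$.

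If $V(\tilde t)\le\alpha R(\tilde t)+o_P(N)$, then (A.11) and compactness give $\mathrm{dist}(\tilde t,\mathcal T)\to0$ in probability. Both bounds follow by continuity. The oracle GBH thresholds (2.2) satisfy $\sum_gn_{g,0}t_g\le\alpha R$, so by (A.11) that procedure meets the hypothesis.

*(b)* Let $t^*$ attain $x^*$, fix $c\in(0,1)$, and put $t=ct^*$. Since $D(t^*)-U(t^*)>0$, some group has $\pi_{g,1}>0$ and $t_g^*>0$. Strict concavity then gives $D(t)>cx^*$, and hence $U(t)<\alpha D(t)$.

For fixed $m$,
$$\hat n_{g,0}^{(m)}/N\xrightarrow{P}\pi_g\pi_{g,0}+\pi_g\pi_{g,1}\frac{1-F_g(1-\delta_m)}{\delta_m}+\delta_m.$$
By (A.10), this limit tends to $\pi_g\pi_{g,0}$ as $m\to\infty$, while $\alpha_m\to\alpha$. So for every sufficiently large fixed $m$, inequality (2.5) holds at $t$ with probability tending to one.

If also $\delta_m^{-1}>B_0$ and $\delta_m<s_0$, then $m$ is active with probability tending to one, by (2.4). Thus $t$ is certified with probability tending to one. As $c$ was arbitrary, both procedures satisfy $R/N\ge x^*-o_P(1)$.

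Relation (2.4) also shows that $m^*\to\infty$ in the proof of Theorem 2, so $\Pr(\mathcal G)\to1$. By (A.9), all certified sets have $V\le\alpha R$ with probability tending to one. By (A.11), the BH set has $V\le\alpha R+o_P(N)$. Hence both procedures satisfy $V\le\alpha R+o_P(N)$, and so $(R-V)/N\ge(1-\alpha)x^*-o_P(1)$. Both are threshold rules, so part (a) supplies the matching upper bounds. ∎

### Proof of Theorem 4

Let $F$ and $f$ be the distribution function and density of a $p$-value whose statistic has mean one. Mills' ratio gives $sf(s)/F(s)\to1$ as $s\downarrow0$. For small $\varepsilon>0$ put
$$D_\varepsilon(s)=(1-\varepsilon)s+\varepsilon F(s),\qquad d=D_\varepsilon'.$$
Let $t\in(0,1)$ be the unique solution of $(1-\varepsilon)t=\alpha D_\varepsilon(t)$, and put $z=d(t)$. As $\varepsilon\downarrow0$ we have $t\to0$, and therefore
$$tz/D_\varepsilon(t)\to1,\qquad z\to1/\alpha. \tag{A.12}$$
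Take $\varepsilon$ small enough that $z>1$. Let $a=\int_0^1\min(z,d)\in[1-\varepsilon,1]$, and define
$$u=\frac{\min(z,d)}a,\qquad v=\frac{d-(1-\varepsilon)u}\varepsilon,\qquad q=\frac1{z/a+K-1},\qquad u_0=\frac{1-(K-1)q-qu}{1-Kq}.$$
Then $u$ is a nonincreasing density and $u_0$ is a nondecreasing density. The function $v$ is also a nonincreasing density, because
$$\varepsilon v=(d-z)_++\{1-(1-\varepsilon)/a\}\min(z,d).$$

**The distribution.** Given a null set $S$, draw a latent state $A$ that equals each of $1,\dots,K$ with probability $q$, and equals $0$ otherwise. Given $A$, the $p$-values are independent.

- In state $g\ge1$, the nulls of group $g$ have density $u$, its nonnulls have density $v$, and all other $p$-values are uniform.
- In state $0$, the nulls have density $u_0$ and the nonnulls are uniform.

By the choice of $u_0$, every null $p$-value is marginally uniform.

**The PRDS property.** Fix $i\in S$ and an increasing Borel set $C$. For $g\ge1$, the probability $\lambda_g(p)=\Pr(A=g\mid P_i=p)$ equals $qu(p)$ or $q$, so it is nonincreasing in $p$. Put $\lambda_0=1-\sum_{g\ge1}\lambda_g$.

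Let $C_g(p')$ be the probability of $C$ in state $g$ when the $i$th coordinate is set to $p'$. Each $C_g$ is nondecreasing. Also $C_g\le C_0$, since every coordinate is stochastically largest in state $0$. Now consider
$$\sum_{g=0}^K\lambda_g(p)C_g(p')=C_0(p')-\sum_{g=1}^K\lambda_g(p)\{C_0(p')-C_g(p')\}.$$
The left side is nondecreasing in $p'$, and the right side is nondecreasing in $p$. Setting $p'=p$ proves the PRDS property.

**The FDR.** Let $S$ contain each index independently with probability $1-\varepsilon$, independently of $A$. Condition on $A=g\ge1$ and average over $S$. The $p$-values are then independent, with density $d$ in group $g$ and uniform elsewhere. This is their law in the model with $\Sigma=I$, independent Bernoulli$(\varepsilon)$ means in group $g$, and zero means elsewhere.

In that model the oracle GBH procedure is BH within group $g$ at level $\alpha n_g/n_{g,0}$. Since $(1-\varepsilon)s<\alpha D_\varepsilon(s)$ for $0<s<t$, we have $R_{\rm GBH}/n_g\ge D_\varepsilon(t)-o_P(1)$. The Bernoulli means satisfy (3.1) almost surely. Applying the hypothesis conditionally on them gives
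$$R/n_g\ge D_\varepsilon(t)-o_P(1).$$
This is a statement about the law of the $p$-values alone, so it also holds in our construction given $A=g$.

Given $A=g$ and the $p$-values, the probability that $i\in S$ is $1-\varepsilon$ for $i\notin I_g$. For $i\in I_g$ it is
$$(1-\varepsilon)u(P_i)/d(P_i)\ge(1-\varepsilon)\min\{1,z/d(P_i)\}.$$
Put $Y=\sum_{i\in I_g}\{1-z/d(P_i)\}_+$. On $\{R\ge1\}$, the mean of the FDP given $A=g$, the $p$-values and the rejection set is thus at least $(1-\varepsilon)(1-Y/R)_+$. By the law of large numbers, $Y/n_g\to D_\varepsilon(t)-tz$. Therefore
$$\liminf_{N\to\infty}E[\mathrm{FDP}\mid A=g]\ge(1-\varepsilon)\,tz/D_\varepsilon(t).$$

Summing over $g$, the FDR averaged over $S$ has lower limit at least $Kq(1-\varepsilon)tz/D_\varepsilon(t)$. For each $N$, some fixed $S$ achieves at least the average. As $\varepsilon\downarrow0$, (A.12) shows that this bound tends to
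$$\frac K{1/\alpha+K-1}=\frac{K\alpha}{1+(K-1)\alpha}.\qquad∎$$
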